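# Non-convex Opportunistic Scheduling without a Time Horizon: The Optimal Rate for Running Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** On each slot, a controller observes an i.i.d. random state and picks a bounded decision vector from a set determined by that state. Without knowing the state distribution, it must make the running average of its decisions nearly stationary for a non-convex cost with Lipschitz gradient. If the accuracy is fixed in advance, the Frank-Wolfe approach of Wei and Neely gives a polynomial convergence time. We determine what is possible, under their standing assumptions, when neither the accuracy nor the horizon is given. Let $\Lambda(T)=\ln T\cdot\ln\ln T\cdot\ln\ln\ln T\cdots$, keeping the factors that exceed 1. We give an algorithm whose expected Frank-Wolfe gap and constraint violation are $O(1/\Lambda(T))$ at every time $T$, for any feasible linear constraints. We then construct one unconstrained system, with two states and four coordinates, on which every algorithm has worst-case expected gap $\Omega(1/\Lambda(T))$ for infinitely many $T$. No faster rate holds on this system, even with constants that depend on the distribution. A quadratic cost in three coordinates already forces a worst-case gap of $\Omega(1/\Lambda(T)^2)$ infinitely often.

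## 1. Introduction

We work in the model of Wei and Neely [1]. On slot $t\in\{0,1,2,\dots\}$, a controller sees a random state $S[t]$ and picks $x_t$ from a compact set $\mathcal X_{S[t]}$. The states are i.i.d., and all decision sets lie in a compact convex set $\mathcal B\subseteq\mathbb R^d$. Let $\Gamma$ be the closure of the set of expectations $\mathbb E[x_0]$ that randomized decisions can produce. It is convex [2]. The associated program is

$$\min f(\gamma)\quad\text{s.t.}\quad\gamma\in\Gamma,\quad\mathbf A\gamma\le\mathbf b. \tag{1}$$

In opportunistic scheduling, $S[t]$ is the channel state, $x_t$ is the vector of transmission rates, and $\Gamma$ is the capacity region. The throughput delivered by time $T$ is the running average

$$\overline x_T=\frac1T\sum_{t=0}^{T-1}x_t.$$

Let $\mathcal F$ be the feasible set of (1). For non-convex $f$, local optimality is measured by the Frank-Wolfe gap

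$$\mathcal G(\gamma)=\max_{v\in\mathcal F}\langle\nabla f(\gamma),\gamma-v\rangle.$$

Our lower bounds apply to $\mathcal G$. Our upper bound applies to the larger quantity

$$\mathcal E(\gamma)=[\mathcal G(\gamma)]_++\|[\mathbf A\gamma-\mathbf b]_+\|+\operatorname{dist}(\gamma,\Gamma),$$

where norms are Euclidean and $[\cdot]_+$ is the entrywise positive part.

**Definition 1.1.** A *statistics-unaware algorithm* chooses each $x_t$ as a measurable function of $S[0],\dots,S[t]$ and an independent random seed. It may use full knowledge of $f$, $\mathbf A$, $\mathbf b$ and the decision sets, with unlimited computation. It is *horizon-free* if it is given neither a horizon nor a target accuracy, so that one sequence of decision rules is evaluated at every $T$.

The *convergence time* at accuracy $\varepsilon$ is the time after which $\mathbb E[\mathcal E(\overline x_T)]$ stays at most $\varepsilon$ for every admissible state distribution.

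### 1.1 Time averages with convex objectives

For smooth convex $f$ and no linear constraints, the horizon is not needed. Stochastic Frank-Wolfe with stepsize $1/(t+1)$ has optimality gap $O(\log T/T)$ at every $T$ [3], and this order is optimal [4]. More generally, if an algorithm only has to report a point, restarting with doubled horizons usually costs a constant factor. This remains true for non-convex Frank-Wolfe methods; see, for example, [5].

### 1.2 Time averages with non-convex objectives

The work [6] proves local optimality of time averages under the hypothesis that they converge. Building on the deterministic analysis in [7], Wei and Neely [1] compute a point with expected gap $O(T^{-1/3})$, or $O(T^{-1/2})$ under Slater's condition. Their Section 4.4 poses the time average problem over an infinite horizon. They treat it by learning a target for $T$ slots and tracking it for $T$ more, which gives gap $O(T^{-1/3})$ for the conditional mean of the second-phase average. All parameters depend on $T$. We ask how much of this guarantee survives for a scheduler that runs forever. Restarts do not settle the question, because a running average retains all earlier decisions.

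Smaller penalties for an unknown horizon are known for last iterates in convex optimization. The penalty is polylogarithmic for subgradient descent [8] and polynomial for gradient norm minimization [9]. A qualitative precedent is the distinction between approachability and weak approachability of non-convex sets [10, 11].

### 1.3 Contributions

The following results hold under the assumptions of Section 2, which are those of [1].

- We give a horizon-free algorithm with $\mathbb E[\mathcal E(\overline x_T)]=O(1/\Lambda(T))$ for all $T$. The bound is dimension-free and does not require Slater's condition (Theorem 3.1).
- On one unconstrained system with $d=4$, every horizon-free algorithm has worst-case expected gap $\Omega(1/\Lambda(T))$ infinitely often. Distribution-dependent constants do not permit a faster rate (Theorem 4.2). Hence the convergence time is at least $\exp(\varepsilon^{-1+o(1)})$ along a sequence $\varepsilon\to0$, although it is polynomial when $\varepsilon$ is given.
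- The cost in that system is only shown to have a Lipschitz gradient. For a quadratic cost with $d=3$, we prove the worst-case bound $\Omega(1/\Lambda(T)^2)$, again infinitely often (Theorem 4.1). We do not determine the exact rate for quadratic costs.

We also show that stationarity of the *expected* average cannot be guaranteed uniformly over distributions, even with a known horizon (Proposition 4.1). This explains a difficulty raised in [1, Section 4.1].

The function $\Lambda$ arises as follows. Moving a running average between distant stationary points can cost a constant amount of $\int\text{gap}\,dt/t$. A target learned by time $t$ has polynomially small error, so it meets a logarithmic rate until roughly time $e^t$. The best rate $r$ should therefore satisfy $\int_t^{e^t}r(a)\,da/a\asymp1$, which $r=1/\Lambda$ does exactly.

Several ingredients are borrowed. The learn-then-track scheme is from [1], and the tracking rule is Blackwell's [10]. Random offsets in a schedule are standard in search problems [12], and iterated logarithms appear for a related reason in unbounded search [13]. Our hard cost adapts Whitney's function that is non-constant on an arc of critical points [14].

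## 2. Algorithm

Assume that $0\in\Gamma$ and $\mathcal F\neq\emptyset$. Assume also that $\mathcal B$ has diameter at most $D$, and that $\nabla f$ is $L$-Lipschitz with $\|\nabla f\|\le M$ on $\mathcal B$. Minimizers are selected measurably.

Time is divided into frames at slots $0=\tau_0<\tau_1<\cdots$. Frame $k$ has a target $\widehat\gamma_k$, with $\widehat\gamma_0=0$. At the start of frame $k$, reset $\gamma_{\tau_k}=0$ and put

$$n=\tau_{k+1}-\tau_k,\qquad\eta=n^{-2/3},\qquad\rho=n^{2/9},\qquad f_\rho(\gamma)=f(\gamma)+\frac\rho2\|[\mathbf A\gamma-\mathbf b]_+\|^2.$$

On each slot $t$ of the frame, observe $S[t]$ and do the following.

1. **Track.** With $Z_t=\sum_{i<t}(x_i-\widehat\gamma_k)$, choose the decision
$$x_t\in\arg\min_{x\in\mathcal X_{S[t]}}\langle Z_t,x\rangle.$$
2. **Learn.** Compute, without transmitting,
$$\xi_t\in\arg\min_{x\in\mathcal X_{S[t]}}\langle\nabla f_\rho(\gamma_t),x\rangle,\qquad\gamma_{t+1}=(1-\eta)\gamma_t+\eta\xi_t.$$

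The next target $\widehat\gamma_{k+1}$ is $\gamma_t$ for a uniformly random slot $t$ of the frame.

Step 2 is the method of [1] with a quadratic penalty in place of virtual queues. The penalty controls the expected constraint violation, rather than the violation of the expectation.

The essential choice is the frame schedule. Draw $U$ uniformly from $[0,1)$, once, and set

$$a_0=U,\qquad a_k=e^{a_{k-1}},\qquad\tau_k=\lceil a_k^9\rceil\quad(k\ge1). \tag{2}$$

## 3. Performance bounds for the horizon-free algorithm

In this section, $C$ denotes constants that depend only on $D$, $L$, $M$ and the operator norm $\|\mathbf A\|$.

### 3.1 Preliminaries

Formally, define $\Lambda(t)=1$ for $1\le t\le e$ and $\Lambda(t)=\ln t\cdot\Lambda(\ln t)$ for $t>e$. This function is continuous and nondecreasing.

**Lemma 3.1.**

(a) For $t\ge1$, we have $\int_t^{e^t}\frac{da}{a\Lambda(a)}=1$. Exactly one of the numbers $a_k$ lies in $(t,e^t]$, and it has density $1/(a\Lambda(a))$ there.

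(b) For $t\ge e$ and $q\ge1$, we have $\ln t\le\Lambda(t)\le\ln^2t$ and $\Lambda(t^q)\le q^2\Lambda(t)$. Moreover, $\Lambda(t)=(\ln t)^{1+o(1)}$.

*Proof.* Let $H(t)=\int_1^t da/(a\Lambda(a))$. Then $H=\ln$ on $[1,e]$, and the substitution $a=e^u$ gives $H(e^t)=H(t)+1$. Thus $H(a_k)=U+k-1$ for $k\ge1$, which proves (a).

For (b), let $\psi(u)=u\Lambda'(u)/\Lambda(u)$, defined away from the breakpoints. It vanishes on $(1,e)$ and satisfies $\psi(u)=(1+\psi(\ln u))/\ln u$ for $u>e$. Hence $\psi\le1$ on $(e,e^e)$, and by induction $\psi\le2/e$ beyond $e^e$. It follows that $\Lambda(qu)\le q\Lambda(u)$ and $\Lambda(u)\le u$. Taking $u=\ln t$ gives the inequalities. Finally, $\Lambda(t)\le\ln t\,(\ln\ln t)^2$ for $t\ge e^e$. ∎

We use the following basic fact, as in [1]. Suppose $u$ is determined before slot $t$, and $x$ minimizes $\langle u,\cdot\rangle$ over $\mathcal X_{S[t]}$. Then the conditional mean of $x$ given the past lies in $\Gamma$ and minimizes $\langle u,\cdot\rangle$ over $\Gamma$. Indeed, $S[t]$ is independent of the past, and $x$ is optimal in every state.

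The next two lemmas hold for any deterministic frame schedule.

**Lemma 3.2.** The target $\widehat\gamma$ learned in a frame of length $n$ satisfies $\mathbb E[\mathcal E(\widehat\gamma)]\le Cn^{-1/9}$.

*Proof.* We have $\gamma_t=\sum_i\eta(1-\eta)^{t-1-i}\xi_i$, summed over the earlier slots of the frame. Replacing each $\xi_i$ by its conditional mean gives a point of $\Gamma$. The differences are martingale increments, so

$$\mathbb E[\operatorname{dist}(\gamma_t,\Gamma)^2]\le\frac{\eta^2D^2}{1-(1-\eta)^2}\le\eta D^2. \tag{3}$$

Let $\mathcal G_\rho(\gamma)=\max_{v\in\Gamma}\langle\nabla f_\rho(\gamma),\gamma-v\rangle$. Feasibility gives $\|[\mathbf A\gamma-\mathbf b]_+\|\le\|\mathbf A\|D$ on $\mathcal B$. Thus the norm and the Lipschitz constant of $\nabla f_\rho$ are at most $C\rho$. By smoothness,

$$\mathbb E[f_\rho(\gamma_{t+1})]\le\mathbb E[f_\rho(\gamma_t)]-\eta\,\mathbb E[\mathcal G_\rho(\gamma_t)]+C\rho\eta^2.$$

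Summing over the frame gives $\mathbb E[\mathcal G_\rho(\widehat\gamma)]\le C\rho\,(1/(\eta n)+\eta)\le Cn^{-1/9}$. Since $\mathcal G_\rho(\gamma)\ge-C\rho\operatorname{dist}(\gamma,\Gamma)$, inequality (3) yields the same bound for $\mathbb E[\mathcal G_\rho(\widehat\gamma)]_+$, the expected positive part.

Restricting the maximum in $\mathcal G_\rho$ to $v\in\mathcal F$ shows that

$$\mathcal G(\gamma)+\rho\|[\mathbf A\gamma-\mathbf b]_+\|^2\le\mathcal G_\rho(\gamma).$$

This bounds the first term of $\mathcal E$. As $\mathcal G\ge-MD$, it also gives $\mathbb E\|[\mathbf A\widehat\gamma-\mathbf b]_+\|^2\le C/\rho=Cn^{-2/9}$, which bounds the second. The third is bounded by (3). ∎

**Lemma 3.3.** For $k\ge1$ and $\tau_k\le T\le\tau_{k+1}$,

$$\mathbb E[\mathcal E(\overline x_T)]\le C\left((\tau_k-\tau_{k-1})^{-1/9}+\frac{\tau_k}T+\frac1{\sqrt T}\right).$$

*Proof.* Condition on the history at the start of frame $k$, including $\widehat\gamma_k$. Let $\delta=\operatorname{dist}(\widehat\gamma_k,\Gamma)$, and let $m_t^2$ be the conditional mean of $\|\sum_{i<t}(x_i-\widehat\gamma_k)\|^2$. Comparing $x_t$ with the projection of $\widehat\gamma_k$ onto $\Gamma$ gives

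$$m_{t+1}^2\le m_t^2+2\delta m_t+D^2\le(m_t+\delta)^2+D^2.$$

By induction, $m_t\le D\tau_k+\delta(t-\tau_k)+D\sqrt{t-\tau_k}$. Therefore

$$\mathbb E\|\overline x_T-\widehat\gamma_k\|\le D\tau_k/T+\mathbb E[\delta]+D/\sqrt T.$$

The function $\mathcal E$ is Lipschitz with constant $LD+M+\|\mathbf A\|+1$, and $\delta\le\mathcal E(\widehat\gamma_k)$. Lemma 3.2 completes the proof. ∎

### 3.2 Convergence time bound

Suppose first that the accuracy $\varepsilon\in(0,1)$ is given. Take $\tau_1=\lceil\varepsilon^{-9}\rceil$ and track $\widehat\gamma_1$ forever. By Lemma 3.3, the error is at most $C\varepsilon$ for all $T\ge\tau_1/\varepsilon$. This is the two-phase scheme of [1], and its convergence time is polynomial. We have not optimized the exponent, which affects only the constant in the next theorem.

**Theorem 3.1.** Under the assumptions of Section 2, the algorithm with schedule (2) satisfies

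$$\mathbb E[\mathcal E(\overline x_T)]\le\frac{C}{\Lambda(T)}\qquad\text{for all }T\ge1.$$

*Proof.* Since $\mathcal E$ is bounded, we may assume $T\ge e^{18}$. Put $\sigma=T^{1/9}$, and let $a=a_k$ be the term of (2) in $(\ln\sigma,\sigma]$. Then $\tau_k\le T<\tau_{k+1}$. Since $a_k\ge e\,a_{k-1}$, we have $\tau_k-\tau_{k-1}\ge a^9/2$. Also, $\tau_k/T\le2(a/\sigma)^9\le2a/\sigma$. Applying Lemma 3.3 conditionally on $U$ gives

$$\mathbb E[\mathcal E(\overline x_T)]\le C\left(\mathbb E[1/a]+\mathbb E[a/\sigma]+T^{-1/2}\right).$$

By Lemma 3.1(a),

$$\mathbb E[1/a]=\int_{\ln\sigma}^\sigma\frac{da}{a^2\Lambda(a)}\le\frac1{\ln\sigma\cdot\Lambda(\ln\sigma)}=\frac1{\Lambda(\sigma)},$$

$$\mathbb E[a/\sigma]=\frac1\sigma\int_{\ln\sigma}^\sigma\frac{da}{\Lambda(a)}\le\frac1{\sqrt\sigma}+\frac1{\Lambda(\sqrt\sigma)}.$$

By Lemma 3.1(b), all these terms are $O(1/\Lambda(T))$. ∎

## 4. Lower bounds for non-convex cost functions

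### 4.1 Preliminaries

All our examples have no linear constraints and one ON/OFF channel, with unknown $p=\Pr(S[t]=1)$. Let $Y$ be a compact convex set containing the origin, and let $\Phi$ have a Lipschitz gradient on $\mathcal B=[0,1]\times Y$. Writing $x=(z,y)$, define

$$\mathcal X_S=[0,S]\times Y\quad(S\in\{0,1\}),\qquad f(z,y)=\Phi(z,y)-\kappa z, \tag{4}$$

where $\kappa=\sup|\partial_z\Phi|+\ell$ and $\ell=\operatorname{Lip}(\nabla\Phi)\operatorname{diam}Y$. Then $\Gamma=[0,p]\times Y$, and the assumptions of Section 2 hold. Define the gap in the $y$ variables by

$$g_p(y)=\max_{v\in Y}\langle\nabla_y\Phi(p,y),y-v\rangle\ge0.$$

It is $\ell$-Lipschitz in $p$.

**Lemma 4.1.** In system (4), $g_p(y)\le\mathcal G(z,y)+2\kappa[z-p]_+$. Every statistics-unaware algorithm satisfies

$$\mathbb E_p[g_p(\overline y_T)]\le\mathbb E_p[\mathcal G(\overline x_T)]+\kappa/\sqrt T. \tag{5}$$

For $p,p'\in[1/4,3/4]$ and measurable $W:Y\to[-1,1]$, it also satisfies

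$$|\mathbb E_p[W(\overline y_T)]-\mathbb E_{p'}[W(\overline y_T)]|\le4|p-p'|\sqrt T. \tag{6}$$

*Proof.* Since $\partial_zf\le0$, we have

$$\mathcal G(z,y)=g_z(y)+(\kappa-\partial_z\Phi(z,y))(p-z).$$

The coefficient of $p-z$ lies in $[\ell,2\kappa-\ell]$, which proves the first claim. Next, $z_t\le S[t]$ gives $\mathbb E_p[\overline z_T-p]_+\le1/(2\sqrt T)$, and (5) follows.

The relative entropy between the two laws of $(S[0],\dots,S[T-1])$ is at most $\frac{16}3T(p-p')^2$. Pinsker's inequality gives (6). ∎

The next result explains why we measure $\mathbb E[\mathcal G(\overline x_T)]$ rather than $\mathcal G(\mathbb E[\overline x_T])$.

**Proposition 4.1.** Take $Y=[-1,1]$ and $\Phi(z,y)=-y^2/2-(4z-2)y$. For every $T$ and every statistics-unaware algorithm, even one that knows $T$, some $p\in[0,1]$ has $\mathcal G(\mathbb E_p[\overline x_T])\ge1/8$.

*Proof.* Put $m=4p-2$ and $y(m)=\mathbb E_p[\overline y_T]$, which is a polynomial in $m$. Since $\mathbb E_p[\overline z_T]\le p$, Lemma 4.1 bounds the gap from below by

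$$g_p(y)=|y+m|-(y+m)y\ge|y+m|(1-|y|),\qquad y=y(m).$$

Suppose $g_p(y(m))<1/8$ for all $m\in[-2,2]$. Then $y(-2)<-7/8$ and $y(2)>7/8$. Hence there are $m_1<m_2$ with $y(m_1)=-1/2$ and $y(m_2)=1/2$. The displayed inequality forces $m_1>1/4$ and $m_2<-1/4$, a contradiction. ∎

The same proof applies to the mean $\mathbb E[\gamma_\alpha]$ of the randomized output in [1].

### 4.2 Convergence time bound for a quadratic cost

For $y\in\mathbb R^2$, write $u=y+(0,1/2)$, and take

$$Y=\{y:\|u\|\le1,\ u_2\ge1/2\},\qquad\Phi(z,y)=-\tfrac12\|u\|^2-(z-\tfrac12)u_1.$$

For $p$ near $1/2$, a small gap keeps the average near a circular arc. The sign of $p-1/2$ determines which end of the arc it must eventually approach.

**Theorem 4.1.** On this system, every horizon-free statistics-unaware algorithm satisfies

$$\limsup_{T\to\infty}\ \Lambda(T)^2\sup_{p\in[1/4,3/4]}\mathbb E_p[\mathcal G(\overline x_T)]\ge\frac1{288}.$$

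*Proof.* Let $p=1/2+\theta$ with $|\theta|\le1/4$, and put $\zeta=-\nabla_y\Phi(p,y)=u+(\theta,0)$. Comparing $u$ with the admissible point $u/\|u\|$ gives

$$g_p(y)\ge(\|u\|-|\theta|)(1-\|u\|)\ge\tfrac18(1-\|u\|^2). \tag{7}$$

Suppose $\theta>0$ and $u_1\le1/2$. Then $|\zeta_1|\le\sqrt3/2\le\sqrt3\,\zeta_2$, so $\zeta/\|\zeta\|$ is admissible. Therefore

$$g_p(y)\ge\|\zeta\|\|u\|-\langle\zeta,u\rangle=\frac{\theta^2u_2^2}{\|\zeta\|\|u\|+\langle\zeta,u\rangle}\ge\frac{\theta^2}{10}. \tag{8}$$

By symmetry, (8) also holds when $\theta<0$ and $u_1\ge-1/2$.

The average $\overline u_{2t}$ is the midpoint of $\overline u_t$ and another point of the unit disc. The parallelogram law and (7) give

$$\|\overline u_{2t}-\overline u_t\|^2\le1-\|\overline u_{2t}\|^2\le8g_p(\overline y_{2t}). \tag{9}$$

Suppose the theorem fails. By (5), there is $0<\delta<1/288$ such that $\mathbb E_p[g_p(\overline y_T)]\le\delta/\Lambda(T)^2$ for all large $T$ and all $p\in[1/4,3/4]$. For large $j$, set

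$$p_\pm=\tfrac12\pm2^{-j},\qquad T_0=2^j,\qquad T_1=2^{8^j}\le\exp(\exp T_0).$$

By (9) and Lemma 3.1(a), under either distribution,

$$\mathbb E\|\overline u_{T_1}-\overline u_{T_0}\|\le\sum_{i=j+1}^{8^j}\frac{\sqrt{8\delta}}{\Lambda(2^i)}\le\frac{\sqrt{8\delta}}{\ln2}\int_{T_0}^{T_1}\frac{dt}{t\Lambda(t)}\le3\sqrt{8\delta}.$$

Now compare the means of the first coordinate of $\overline u_T$ under $p_+$ and $p_-$, as $j\to\infty$. At $T_0$ they differ by $o(1)$, by (6). At $T_1$ they differ by at least $1-o(1)$, by (8), Markov's inequality and $\Lambda(T_1)\ge8^j\ln2$. Thus $1\le6\sqrt{8\delta}$, contradicting $\delta<1/288$. ∎

### 4.3 An improved lower bound via a self-similar cost

Let $\mathbb B$ denote the closed unit ball of $\mathbb R^3$.

**Theorem 4.2.** There is a system of the form (4), with $Y=\mathbb B$, and a constant $c>0$ such that every horizon-free statistics-unaware algorithm satisfies the following.

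(a) In the worst case over $p$,
$$\limsup_{T\to\infty}\ \Lambda(T)\sup_{p\in[1/4,3/4]}\mathbb E_p[\mathcal G(\overline x_T)]\ge c.$$

(b) For every positive sequence $r(T)=o(1/\Lambda(T))$, there is a single $p\in[1/4,3/4]$ with
$$\limsup_{T\to\infty}\ \mathbb E_p[\mathcal G(\overline x_T)]/r(T)=\infty.$$

The limit superior in (a) cannot be replaced by a limit inferior. With $\tau_1=2$ and $\tau_{k+1}=\tau_k^2$, Lemma 3.3 gives error $O(T^{-1/18})$ at the end of every frame.

An average can follow a circular arc cheaply by moving slowly. To prevent this, we replace the arc by a valley that is too long to follow in the available time and whose shortcuts have constant total cost. The next lemma provides such a valley, together with a function $W$ that measures progress along it. Its proof is in the appendix.

**Lemma 4.2.** There are constants $\lambda\in(0,1/4)$, $R\ge4$ and $c,C>0$, a set $\mathcal T=\{\pm2^{-j}:j\ge j_0\}$ with $j_0\ge1$, and functions

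$$\Psi:\mathbb R\times\mathbb R^3\to\mathbb R,\qquad W:\mathbb R^3\to[-1,1]$$

with Lipschitz gradients, such that $\Psi(z,y)=\|y\|^2$ outside $[-R,R]\times R\mathbb B$. For each $\theta\in\mathcal T$, with $n=\lceil\exp(|\theta|^{-3})\rceil$, they have the following properties.

(a) $\Psi(\theta,\cdot)$ has exactly one critical point $y_\theta$, and $\|y_\theta\|<2$. Near $(\theta,y_\theta)$, the function $\Psi(z,y)-\|y-y_\theta\|^2$ is an affine function of $z$ alone, and $W(y)=\operatorname{sign}\theta$.

(b) If $W(y)\ne\operatorname{sign}\theta$, then $\|\nabla_y\Psi(\theta,y)\|\ge c|\theta|\lambda^n/n$.

(c) For every $y$, $\|\nabla W(y)\|\le C\|\nabla_y\Psi(\theta,y)\|+C\lambda^n$.

Property (b) eventually forces the average to the correct end of the valley, and (c) charges it for getting there. One rescaled copy of $\Psi$ suffices for Theorem 4.2(a). To obtain part (b) as well, we nest infinitely many copies.

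For each $\theta\in\mathcal T$, choose $0<\ell_\theta\le|\theta|/4$ so that the local description in Lemma 4.2(a) holds on

$$[\theta-\ell_\theta,\theta+\ell_\theta]\times(y_\theta+\ell_\theta\mathbb B).$$

By continuity and compactness, we can shrink $\ell_\theta$ so that $y_\theta$ is the only critical point of $\Psi(z,\cdot)$ whenever $|z-\theta|\le\ell_\theta$.

The *copy* with center $(z_0,y_0)$ and scale $h$ is the function

$$h^2\Psi\left(\frac{z-z_0}h,\frac{y-y_0}h\right)-\|y-y_0\|^2.$$

It vanishes outside its *box*, the product of its *interval* $[z_0-hR,z_0+hR]$ and its *ball* $y_0+hR\mathbb B$. The root copy has center $(1/2,0)$ and scale $1/(4R)$. Each copy has one child for every $\theta\in\mathcal T$, with center $(z_0+h\theta,\ y_0+hy_\theta)$ and scale $h\ell_\theta/R$. A child's box lies inside its parent's box, and siblings have disjoint intervals. Define

$$\Phi(z,y)=\|y\|^2+\text{the sum of all copies}.$$

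**Lemma 4.3.** The function $\Phi$ has a Lipschitz gradient. Fix a copy and let $\widehat W(y)=W((y-y_0)/h)$. There are $c',C'>0$, depending on the copy, such that for all $\theta\in\mathcal T$ and $y\in\mathbb B$, with $p=z_0+h\theta$ and $n$ as in Lemma 4.2,

$$g_p(y)\ge c'|\theta|\lambda^n/n\quad\text{if }\widehat W(y)\ne\operatorname{sign}\theta, \tag{10}$$

$$\|\nabla\widehat W(y)\|\le C'g_p(y)+C'\lambda^n. \tag{11}$$

*Proof.* For a given copy, let $\Phi'$ be $\|y\|^2$ plus that copy and its ancestors. Induction along the ancestors, using the choice of $\ell_\theta$, gives two facts.

1. On the copy's box, $\Phi'$ is the rescaled $\Psi$ plus an affine function of $z$.
2. For $z$ in the copy's interval, all critical points of $\Phi'(z,\cdot)$ lie in the interior of its ball.

Rescaling preserves Hessian bounds. By the first fact, all finite partial sums that contain the ancestors of each of their terms have gradients with a common Lipschitz constant. These sums converge in $C^1$, because copies in one generation have disjoint supports and $C^1$ norms $O(h)$, while the scales tend to zero within each generation and decrease geometrically between generations. Hence $\nabla\Phi$ is Lipschitz.

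Next, $g_p(y)\ge\frac12\|\nabla_y\Phi(p,y)\|$ on $\mathbb B$. For $\|y\|\le1/2$, this holds because $y+\frac12\mathbb B\subseteq\mathbb B$. For $\|y\|>1/2$, it holds because $\nabla_y\Phi=2y$.

At $p=z_0+h\theta$, the functions $\Phi(p,\cdot)$ and $\Phi'(p,\cdot)$ differ only in the ball of the child indexed by $\theta$. There $\widehat W=\operatorname{sign}\theta$, so (10) and (11) hold trivially. In the rest of the copy's ball, they follow from Lemma 4.2(b) and (c). Outside that ball, the second fact and compactness bound $\|\nabla_y\Phi'\|$ below by a positive constant independent of $\theta$. This suffices because $\nabla\widehat W$ is bounded. ∎

**Lemma 4.4.** For each copy there is $\delta>0$ with the following property. For every sufficiently large $j$ and every horizon-free statistics-unaware algorithm, there are $p\in\{z_0\pm h2^{-j}\}$ and $T\ge2^j$ such that

$$\mathbb E_p[g_p(\overline y_T)]>\delta/\Lambda(T).$$

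*Proof.* Put $\theta=2^{-j}$, $p_\pm=z_0\pm h\theta$ and $n=\lceil\exp(\theta^{-3})\rceil$. Define

$$T_0=1/\theta,\qquad T_1=\lceil\exp(\theta\lambda^{-n})\rceil.$$

For large $j$,

$$\theta\lambda^{-n}\le\ln T_1\le2\theta\lambda^{-n},\qquad\ln\ln T_1\ge n,\qquad\theta^{-3}\le\ln\ln\ln T_1\le e^{T_0}.$$

In particular, four exponentiations of $T_0$ reach $T_1$. By Lemma 3.1(a) and the definition of $\Lambda$,

$$\sum_{t=T_0}^{T_1}\frac1{t\Lambda(t)}\le5,\qquad\Lambda(T_1)\ge n\lambda^{-n}\theta^{-2}. \tag{12}$$

Suppose $\mathbb E_p[g_p(\overline y_t)]\le\delta/\Lambda(t)$ for both $p=p_\pm$ and all $T_0\le t\le T_1$. Asymptotic notation below refers to $j\to\infty$ and is uniform over algorithms.

At time $T_0$, inequality (6) gives

$$|\mathbb E_{p_+}[\widehat W(\overline y_{T_0})]-\mathbb E_{p_-}[\widehat W(\overline y_{T_0})]|=O(\sqrt\theta). \tag{13}$$

At time $T_1$, Markov's inequality with (10) and (12) gives $\Pr_{p_\pm}(\widehat W(\overline y_{T_1})\ne\pm1)\le\delta\theta/c'$. Hence

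$$\mathbb E_{p_+}[\widehat W(\overline y_{T_1})]-\mathbb E_{p_-}[\widehat W(\overline y_{T_1})]=2-o(1). \tag{14}$$

In between, $\|\overline y_{t+1}-\overline y_t\|\le2/t$. Smoothness of $\widehat W$ and (11) imply

$$|\widehat W(\overline y_{t+1})-\widehat W(\overline y_t)|\le K\left(\frac{g_p(\overline y_t)}t+\frac{\lambda^n}t+\frac1{t^2}\right),$$

where $K$ depends only on the copy. Sum over $T_0\le t<T_1$, and use (12) and $\lambda^n\ln T_1\le2\theta$. Under either distribution,

$$\mathbb E|\widehat W(\overline y_{T_1})-\widehat W(\overline y_{T_0})|\le5K\delta+o(1).$$

Together with (13) and (14), this gives $2\le10K\delta+o(1)$. For $\delta=1/(10K)$ and large $j$, this is a contradiction. ∎

*Proof of Theorem 4.2.* Part (a) follows from (5) and Lemma 4.4 applied to the root copy.

For (b), let $\mathcal P\subseteq[1/4,3/4]$ be the closure of the set of all centers $z_0$. For positive integers $m$, define

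$$\mathcal P_m=\left\{p\in\mathcal P:\ \mathbb E_p[g_p(\overline y_T)]\le m\,r(T)+\kappa/\sqrt T\ \text{ for all }T\right\}.$$

These sets are closed, because $\mathbb E_p[g_p(\overline y_T)]$ is continuous in $p$. If (b) fails, they cover $\mathcal P$, by (5). By the Baire category theorem, some $\mathcal P_m$ then contains a nonempty relatively open subset of $\mathcal P$.

This subset contains the center $z_0$ of some copy, and hence the centers $z_0\pm h2^{-j}$ of its children for all large $j$. Lemma 4.4 now gives

$$\delta/\Lambda(T)<m\,r(T)+\kappa/\sqrt T$$

for arbitrarily large $T$. This contradicts $r(T)=o(1/\Lambda(T))$. ∎

## 5. Appendix

*Proof of Lemma 4.2.* Write $y=(s,w)\in\mathbb R\times\mathbb R^2$. Constants in this proof do not depend on $\theta$, $n$ or the level $k$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$.

**Step 1: A straightening map.** Let $1/\lambda$ be a large integer. The interior of $\frac14\mathbb B$ has room for order $\lambda^{-3}$ disjoint closed balls of radius $\lambda$. Choose exactly $\lambda^{-2}$ of them,

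$$B_i=(s_i,w_i)+\lambda\mathbb B,$$

and perturb their centers so that the $s_i$ are distinct. Choose $0<\mu<\lambda^2/2$ so that the intervals $[s_i-\mu,s_i+\mu]$ are disjoint.

There is a smooth diffeomorphism $\Xi$ of $\mathbb R^3$, equal to the identity outside $\frac12\mathbb B$, with

$$\Xi\big((s_i,w_i)+\lambda(s,w)\big)=(s_i+\mu s,\lambda w)\qquad\text{for }(s,w)\in\mathbb B. \tag{15}$$

To construct it, first compress each ball in the $s$ direction by the factor $\mu/\lambda$. Then translate it by $(0,-w_i)$ inside its own slab $|s-s_i|\le\mu$. During both motions, the sets stay disjoint and inside $\frac14\mathbb B$. Their affine velocity fields can therefore be joined, using disjointly supported cutoffs, into a smooth time-dependent vector field supported in $\frac12\mathbb B$. Composing the two resulting flows gives $\Xi$. Its Jacobian and inverse Jacobian are bounded.

**Step 2: A staircase.** Let $\phi$ be smooth and nondecreasing, with $\phi(s)=s$ for $|s|\le1/4$ and $\phi(s)=\operatorname{sign}s$ for $|s|\ge1/2$. Define

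$$\widetilde\phi(s,w)=\big(1-\chi(4\|w\|)\big)\phi(s)+\chi(4\|w\|)\,\lambda^2\sum_i\phi\left(\frac{s-s_i}\mu\right).$$

This function has three properties.

- We have $|\widetilde\phi|\le1$, and $\widetilde\phi(s,w)=\phi(s)$ outside $\frac34\mathbb B$.
- For $(s,w)\in\mathbb B$, we have $\widetilde\phi(s_i+\mu s,\lambda w)=\text{const}+\lambda^2\phi(s)$.
- If $\|w\|\le\lambda/2$ and $(s,w)\notin\bigcup_i\Xi(B_i)$, then $\nabla\widetilde\phi(s,w)=0$. Indeed, such a point has $|s-s_i|>\mu/2$ for every $i$.

**Step 3: Refinement.** The ball of level 0 is $\mathbb B$. Each level-$k$ ball $o+\lambda^k\mathbb B$ contains the level-$(k+1)$ balls $o+\lambda^kB_i$. Removing them leaves a level-$k$ *cell*. Say that $F$ has *shape $Q$ at level $k$* if, on every level-$k$ ball,

$$F(o+\lambda^ky)=\text{const}+\lambda^{2k}Q(y),\qquad y\in\mathbb B.$$

For parameters $(\omega,\alpha,\beta)$ and a number $\alpha'$, consider

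$$Q=\omega\|w\|^2-\alpha\phi(s)-\beta s,$$

$$Q^+=\Big(\omega\|w\|^2-\alpha'\widetilde\phi(s,w)-(\alpha-\alpha')\phi(s)-\beta s\Big)\circ\Xi.$$

These functions agree outside $\frac34\mathbb B$. If $F$ has shape $Q$ at level $k$, we *refine* it by replacing $Q$ with $Q^+$ in every level-$k$ ball. By (15) and Step 2, the result has a shape of the same form at level $k+1$, with parameters

$$\big(\omega,\ \alpha',\ \nu(\alpha-\alpha'+\beta)\big),\qquad\nu=\mu/\lambda^2<1/2. \tag{16}$$

For parameters bounded by 1, the refinement at level $k$ changes $F$ by $O(\lambda^k)$ in $C^1$ norm. After any number of refinements, the Hessian on each cell or deepest-level ball is the Hessian of some $Q^+$ or $Q$, and so is uniformly bounded. Infinitely many refinements therefore converge in $C^1$ to a function with a Lipschitz gradient.

We define three functions on $\mathbb R^3$.

- For $P$, start from $\|w\|^2+[|s|-1]_+^2$ and refine forever, with parameters $(1,0,0)$.
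- For $W$, start from $\phi(s)$ and refine forever, with parameters $(0,-1,0)$. No refinement enlarges the range, so $|W|\le1$.
- For $F_\theta$, put $\beta=\frac{\nu}{1-\nu}\cdot\frac\theta n$ and $\alpha_k=\theta(1-k/n)$. Start from $\|w\|^2+[|s|-1]_+^2-\theta\phi(s)-\beta s$ and refine $n$ times, with parameters $(1,\alpha_k,\beta)$ at level $k$. This agrees with (16), since $\nu(\theta/n+\beta)=\beta$.

**Step 4: Gradient estimates.** We prove (b) and (c) with $F_\theta$ in place of $\Psi(\theta,\cdot)$. Take $\theta>0$; the argument for $\theta<0$ only reverses signs. There are three regions.

*A level-$k$ cell with $k<n$.* Rescale the point to $\mathbb B$ and apply $\Xi$, obtaining $(s',w')\notin\bigcup_i\Xi(B_i)$. Up to constant factors, $\|\nabla W\|$ equals $\lambda^k\|\nabla\widetilde\phi(s',w')\|$. Likewise, $\|\nabla F_\theta\|$ equals $\lambda^k$ times the gradient norm at $(s',w')$ of

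$$\|w\|^2-\alpha_{k+1}\widetilde\phi(s,w)-\frac\theta n\phi(s)-\beta s. \tag{17}$$

If $\|w'\|\ge\lambda/2$, the gradient norm of (17) is at least $\lambda-O(\theta)\ge\lambda/2$, provided $j_0$ is large. Thus $\|\nabla F_\theta\|\ge c\lambda^k$ and $\|\nabla W\|\le C\lambda^k$.

If $\|w'\|<\lambda/2$, then $\nabla\widetilde\phi(s',w')=0$, and the $s$ derivative of (17) is at most $-\beta$. Thus $\nabla W=0$ and $\|\nabla F_\theta\|\ge c\beta\lambda^k$.

*A level-$n$ ball.* Here $F_\theta$ has shape $\|w\|^2-\beta s$, so $\|\nabla F_\theta\|\ge\beta\lambda^n$. The function $W$ has shape $W$, so $\|\nabla W\|\le C\lambda^n$.

*Outside $\mathbb B$.* No refinement affects this region. For $s\le1$, we have $\partial_sF_\theta\le-\beta$. For $s>1$,

$$W=1,\qquad F_\theta(y)=\|y-y_\theta\|^2+\text{const},\qquad y_\theta=(1+\beta/2,0).$$

If $\nabla W\ne0$, then $|s|<1/2$, so $\|w\|>1/2$ and $\|\nabla F_\theta\|>1$.

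Since $\beta$ is a constant multiple of $\theta/n$, these cases prove (b) and (c). They also show that $y_\theta$ is the only critical point of $F_\theta$.

**Step 5: Dependence on $z$.** Put $\Delta_\theta=F_\theta-P+\theta W$. Before refinement, this difference is $-\beta s$. Refinement is linear in the parameters, so level $k<n$ contributes $O((k+1)\lambda^k|\theta|/n)$ in $C^1$ norm. The levels $k\ge n$ contribute $O(\lambda^n)$ in total. Since $n\ge|\theta|^{-3}$, the function $\Delta_\theta$ has $C^1$ norm $O(\theta^2)$ on bounded sets. Its gradient is Lipschitz uniformly in $\theta$.

Define

$$\Psi_0(z,y)=P(y)-zW(y)+\sum_{\theta\in\mathcal T}\chi\left(\frac{8|z-\theta|}{|\theta|}\right)\Delta_\theta(y).$$

The summands have disjoint supports. Each derivative in $z$ costs a factor $O(1/|\theta|)$. Hence, on bounded sets, the summands tend to zero in $C^1$ and have uniformly Lipschitz gradients. It follows that $\nabla\Psi_0$ is Lipschitz on bounded sets. For $z$ near $\theta$,

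$$\Psi_0(z,y)=F_\theta(y)-(z-\theta)W(y).$$

By Step 4, $\Psi_0$ satisfies (a), (b) and (c).

Finally, set

$$\Psi(z,y)=\|y\|^2+\chi(|z|)\,\chi(2\|y\|/R)\,\big(\Psi_0(z,y)-\|y\|^2\big).$$

This function has a Lipschitz gradient and equals $\|y\|^2$ outside $[-R,R]\times R\mathbb B$. It equals $\Psi_0$ when $|z|\le1$ and $\|y\|\le R/2$.

Outside $\mathbb B$, the function $F_\theta-\|y\|^2$ has size $O(\|y\|)$ and gradient $O(1)$. Thus $\nabla_y\Psi(\theta,y)=2y+O(1)$ for $\|y\|\ge R/2$, with a constant independent of $R$. For large $R$, this gradient has norm at least 1. Since $\nabla W$ is bounded, properties (a), (b) and (c) hold for $\Psi$. ∎
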